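# Optimal Nested Estimation of CoVaR: A Corrected Decoupled Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoupled estimator of Lin, Song and Hong fits two portfolio loss functions from $\Gamma$ inner-level observations and computes CoVaR from the fits. With fits of accuracy $a$ and $n$ outer-level scenarios, its error is $O_{\rm P}(a+n^{-1/3})$. We show that another $\Gamma$ inner-level observations, allocated sequentially, reduce the error to
$$O_{\rm P}\big(\min\{a,\ a^{1/2}\Gamma^{-1/4},\ \Gamma^{-1/3}\}+n^{-2/5}\big).$$
This holds for any smoothing technique and in any dimension, under the same regularity conditions and a bounded inner-level variance. A matching lower bound covers all sequential procedures. We also obtain the optimal rate at every higher order of regularity, and determine the logarithmic cost of not knowing $a$.

## 1. Introduction

Distress at one financial institution changes the losses that other institutions should prepare for. CoVaR, introduced by Adrian and Brunnermeier (2016), measures this effect. Let $Z$ be the risk factors at the risk horizon, and let $\mu(Z)$ and $\pi(Z)$ be the losses of two portfolios. For $\alpha,\beta\in(0,1)$, the value-at-risk (VaR) $q$ and the CoVaR $\theta$ solve
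$$\Pr\{\mu(Z)\le q\}=\alpha,\qquad \Pr\{\pi(Z)\le\theta\mid\mu(Z)=q\}=\beta .$$
For portfolios of derivatives, $\mu(z)={\rm E}[X\mid Z=z]$ and $\pi(z)={\rm E}[Y\mid Z=z]$ are available only through simulation. An *outer-level scenario* is a draw of $Z$. An *inner-level observation*, which is far more expensive, is a draw of $(X,Y)$ at a given scenario.

When losses are observed exactly, Huang et al. (2024) estimate CoVaR at rate $n^{-1/3}$ by batching $n$ scenarios. Huang (2023) and Cao et al. (2025) develop kernel methods for that setting. Nested simulation has mostly been studied for a single portfolio. The uniform allocation of Gordy and Juneja (2010) has been improved by sequential allocation (Broadie et al. 2011), adaptive multilevel sampling (Giles and Haji-Ali 2019) and randomized debiasing (Liang et al. 2026). The risk measures in these four papers do not condition on an event of probability zero.

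The closest work, and to our knowledge the best available general result for nested CoVaR, is that of Lin et al. (2024). Their decoupled estimator fits $\mu$ and $\pi$ by an arbitrary smoothing technique and applies batching to the fits. Their main theorem says that the estimator inherits the accuracy $a$ of the fits. This accuracy can be poor in high dimension. With the 300 risk factors of their example, their bound for kernel ridge regression reaches $\Gamma^{-1/3}$ only if the regression exploits 750 derivatives. We therefore ask: *Given fits of accuracy $a$, how accurately can CoVaR be estimated?*

We answer this question up to constant factors. The idea is to estimate the *difference* between the true and fitted loss distributions after smoothing it at a bandwidth $h$. The difference is of size $a$, so the smoothing bias carries a factor $a$. A sequential scheme estimates the smoothed difference without bias and with standard deviation of order $1/(h\sqrt\Gamma)$. This leads to three results.

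1. Under the conditions of Lin et al. and a bounded inner-level variance, the term $a$ improves to $\min\{a,a^{1/2}\Gamma^{-1/4},\Gamma^{-1/3}\}$. This is of smaller order than $a$ whenever $a\sqrt\Gamma\to\infty$. Higher regularity gives faster rates (Theorem 1).
2. No procedure has a better worst-case rate, even if it selects its scenarios freely and sequentially (Theorem 2).
3. If $a$ is unknown, the effective budget falls from $\Gamma$ to $\Gamma/\log\Gamma$. This rate is attainable, and the loss is unavoidable (Theorem 3).

Several ingredients are borrowed. Smoothing only the discrepancy from a pilot estimate is in the spirit of Hjort and Glad (1995) and of control variates. Giles et al. (2015) combine smoothing with multilevel sampling, and Steckley et al. (2016) apply kernels to a conditional expectation. Randomized debiasing is due to McLeish (2011), Rhee and Glynn (2015) and Blanchet and Glynn (2015); we combine it with the median of means (Nemirovski and Yudin 1983). Our screening step is a Russian-roulette form of the sequential allocation cited above. We solve equations by rearrangement, following Dette et al. (2006) and Chernozhukov et al. (2010). Minimax analysis relative to a given black-box fit follows Balakrishnan et al. (2023). The term in $n$ in our bounds is the classical kernel rate (Stone 1980); our contribution is the joint dependence on $a$ and $\Gamma$.

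Section 2 reviews the decoupled estimator and states the assumptions. Section 3 constructs and analyzes the corrected estimator. Section 4 treats optimality and unknown accuracy, and Section 5 concludes. Proofs not given in the text are in the appendices.

## 2. The Decoupled Estimator and Three Assumptions

### 2.1. The Decoupled Estimator

Write $W=(X,Y)$ and $L=(\mu,\pi)$. The first stage of the decoupled approach uses $m\asymp\Gamma$ scenarios, each with a fixed number of inner-level observations, to produce a fit $\tilde L=(\tilde\mu,\tilde\pi)$. The second stage applies batching to the values of $\tilde L$ at $n$ new scenarios. Theorem 1 of Lin et al. (2024) assumes $\|\tilde L-L\|_\infty=O_{\rm P}(a_m)$ with $a_m\to0$, together with regularity conditions recalled below. It concludes that the error is
$$O_{\rm P}\big(\max\{a_m,n^{-1/3}\}\big).\tag{1}$$

We keep the first stage and replace the second. We condition on the first stage throughout, so $\tilde L$ is a fixed measurable function. The space in which $Z$ takes values is arbitrary.

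### 2.2. Three Assumptions

Let $F$ and $f$ be the distribution function and density of $\mu(Z)$. Define $H$ and $\Psi$ by
$$\Pr\{\mu(Z)\le x,\ \pi(Z)\le y\}=\int_{-\infty}^xH(x',y)\,dx',\qquad \Psi(x,y)=H(x,y)-\beta f(x).$$
Then $f(x)=H(x,\infty)$, and $q,\theta$ solve $F(q)=\alpha$ and $\Psi(q,\theta)=0$. Define $\tilde F,\tilde f,\tilde H,\tilde\Psi$ in the same way from $\tilde L(Z)$.

Let $\|u\|_{(k)}$ be the largest supremum norm among $u$ and its weak derivatives of order at most $k$. We always use continuous versions of functions. Fix integers $2\le t\le s$, a constant $B\ge1$ and an accuracy $a\in(0,1]$.

**Assumption 1.** ${\rm E}[\,|W-L(z)|^2\mid Z=z]\le B$ for all $z$.

**Assumption 2.** $\|H\|_{(s)}\le B$, $\ \max\{|q|,|\theta|\}\le B$, $\ f(q)\ge1/B$ and $\partial_yH(q,\theta)\ge1/B$.

**Assumption 3.** $\tilde H$ exists, $\|H-\tilde H\|_{(t-1)}\le Ba$ and $\|F-\tilde F\|_\infty\le Ba$.

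We assume neither smoothness of $L$ in $z$ nor a uniform bound on $\tilde L-L$. The next proposition connects these assumptions to those behind (1).

**Proposition 1.** *Let $\eta=(\tilde L-L)/a$. Suppose that $(L(Z),\eta(Z))$ has a density $p(x,y,u,v)$, and put $g_{u,v}(x,y)=\int_{-\infty}^yp(x,y',u,v)\,dy'$. If*
$$\iint(1+|u|+|v|)\,\|g_{u,v}\|_{(t)}\,du\,dv\le B,\tag{2}$$
*then $\|H\|_{(t)}\le B$ and Assumption 3 holds.*

*Proof.* We have $H=\iint g_{u,v}\,du\,dv$ and $\tilde H(x,y)=\iint g_{u,v}(x-au,y-av)\,du\,dv$. The translation changes $g_{u,v}$ by at most $a(|u|+|v|)\|g_{u,v}\|_{(t)}$ in the norm $\|\cdot\|_{(t-1)}$. This gives the bounds on $H$ and $H-\tilde H$. Finally,
$$|F(x)-\tilde F(x)|=\Big|\iint\int_{x-au}^xg_{u,v}(x',\infty)\,dx'\,du\,dv\Big|\le Ba.\qquad\square$$

The regularity conditions of Lin et al. (2024, Lemma 3 in Appendix B) take $a=a_m$. They bound the six functions $g$, $\partial_xg$, $\partial_x^2g$, $p$, $\partial_xp$ and $\partial_yp$ by envelopes in $(u,v)$ whose integrals against $(1+|u|+|v|)^2$ are bounded in $m$. Since $p=\partial_yg$, they imply (2) with $t=2$. The proof of (1) also uses $f(q)>0$ and $\partial_yH(q,\theta)>0$.

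Thus **the hypotheses of (1) imply Assumptions 2 and 3 with $s=t=2$**. Assumption 1 is our only additional hypothesis. It is weaker than the sub-Gaussian noise condition under which Lin et al. derive their values of $a_m$.

Below, $C$ and $c$ denote positive constants that depend only on $B,s,\alpha,\beta$ and the fixed design choices of the algorithms. Letting $y\to\infty$ gives $\|f\|_{(s)}\le B$ and $\|f-\tilde f\|_{(t-1)}\le Ba$. Hence $\tilde f\le2B$ and
$$\|F\|_{(s)}+\|\Psi\|_{(s)}\le C,\qquad \|F-\tilde F\|_{(t-1)}+\|\Psi-\tilde\Psi\|_{(t-1)}\le Ca.\tag{3}$$

## 3. The Corrected Approach

### 3.1. The Algorithm

The algorithm has four components. Throughout, $h=2^{-J}$ for an integer $J\ge0$.

**Smoothing.** Fix $K\in C^2(\mathbb R)$, supported in $[-1,1]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j<s$. Let $\bar K(x)=\int_{-\infty}^xK$. For $b>0$, let $S_b$ denote convolution with $b^{-1}K(\cdot/b)$ in each variable. Taylor's theorem gives
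$$\|S_bu-u\|_\infty\le C\|u\|_{(k)}b^k,\qquad1\le k\le s.\tag{4}$$
For $w=(w_1,w_2)$, put
$$\phi_{b,x}(w)=\bar K\Big(\frac{x-w_1}b\Big),\qquad \psi_{b,x,y}(w)=K\Big(\frac{x-w_1}b\Big)\Big[\bar K\Big(\frac{y-w_2}b\Big)-\beta\Big].$$
By Fubini's theorem,
$${\rm E}\,\phi_{b,x}(L(Z))=S_bF(x),\qquad b^{-1}{\rm E}\,\psi_{b,x,y}(L(Z))=S_b\Psi(x,y),\tag{5}$$
and likewise for the fitted quantities.

**Unbiased repricing.** At a scenario $z$, draw an independent integer $G\ge0$ with $\Pr\{G\ge j\}=2^{-3j/2}$. For each $j\le G$, compute ten independent averages, each of $2^jh^{-2}$ fresh inner-level observations. Let $M_j$ be the coordinatewise median of the first nine, and let $\bar W_j$ be the tenth. With $\mathcal T_g(w,w')=g(w)+\nabla g(w)^\top(w'-w)$, define
$$U(g)=\mathcal T_g(M_0,\bar W_0)+\sum_{j=1}^G2^{3j/2}\big[\mathcal T_g(M_j,\bar W_j)-\mathcal T_g(M_{j-1},\bar W_j)\big].\tag{6}$$
The same observations serve for every test function $g$.

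**Screening.** This step discards most scenarios whose loss $\mu(z)$ is far from a given point $x$. Put $\lambda_i=2^{-i}2^{(J-i)/2}$ and draw $V$ uniformly from $(0,1)$. In round $i=0,\dots,J$, compute an average $\bar X_i$ of $4^i$ fresh observations of $X$ at $z$, and set
$$p_i=\min\{1,\ \lambda_i^2/(\bar X_i-x)^2\}.$$
If $V>p_i$, stop and assign the weight $R=0$. If the scenario passes every round, assign $R=1/\min_ip_i$.

**Root finding.** Our estimated functions need not be monotone. With $\Lambda(x)=1/(1+e^{-x})$, define
$${\rm Root}(u)=\Lambda^{-1}\Big(\int\mathbf 1\{u(x)<0\}\,d\Lambda(x)\Big),$$
and set ${\rm Root}(u)=0$ if the integral is $0$ or $1$.

> **Algorithm 1. Corrected Estimation of CoVaR**
>
> *Input:* the fit $\tilde L$, budgets $\Gamma\ge1$ and $n\ge4$, and bandwidths $0<b\le h$. With $c_0$ from Proposition 2, put $n_0=\lfloor n/4\rfloor$, $N_1=\min\{n_0,\lceil c_0\Gamma h^2\rceil\}$ and $N_2=\min\{n_0,\lceil c_0\Gamma h\rceil\}$.
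>
> **Step 1.** Draw $N_1$ scenarios and reprice them, obtaining $U_1,\dots,U_{N_1}$. Draw further scenarios $Z_1,\dots,Z_{n_0}$. Set $\hat q={\rm Root}(\hat F-\alpha)$, where
> $$\hat F(x)=\frac1{N_1}\sum_{k=1}^{N_1}U_k(\phi_{h,x})+\frac1{n_0}\sum_{k=1}^{n_0}(\phi_{b,x}-\phi_{h,x})(\tilde L(Z_k)).$$
>
> **Step 2.** Draw $N_2$ new scenarios and screen them at $x=\hat q$, obtaining weights $R_k$. Reprice those with $R_k>0$, obtaining $U_k'$. Draw further scenarios $Z_1',\dots,Z_{n_0}'$. Return $\hat\theta={\rm Root}(\hat\Psi)$, where
> $$\hat\Psi(y)=\frac1{N_2h}\sum_{k=1}^{N_2}R_kU_k'(\psi_{h,\hat q,y})+\frac1{n_0}\sum_{k=1}^{n_0}\Big(\frac{\psi_{b,\hat q,y}}b-\frac{\psi_{h,\hat q,y}}h\Big)(\tilde L(Z_k')).$$
>
> **Cap.** If more than $\Gamma$ inner-level observations would be needed, stop and return $0$.

There are two extreme versions. When $b=h$, the terms containing $\tilde L$ vanish, and we call the algorithm *fit-free*. The *uncorrected* version deletes every term involving $h$ and uses no inner-level observations.

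### 3.2. Analysis of the Convergence Rate

#### 3.2.1. Notation and Preliminary Results

We measure errors by the metric $\ell(x,x')=\min\{1,|x-x'|\}$. For a scenario $z$ and a point $x$, write $D=|\mu(z)-x|/h$. The following lemmas are proved in Appendix A.

**Lemma 1.** *Suppose that Assumption 1 holds and that $g\in C^2(\mathbb R^2)$ satisfies $|g|+h|\nabla g|+h^2|\nabla^2g|\le C$. At every scenario $z$,*
$${\rm E}\,U(g)=g(L(z)),\qquad{\rm E}\,U(g)^2\le C.$$
*If $g$ vanishes outside the strip $|w_1-x|\le h$, then ${\rm E}\,U(g)^2\le C(1+D)^{-4}$.*

**Lemma 2.** *Suppose that Assumption 1 holds and $f\le B$. When a random scenario $Z$ is screened at any point $x$,*
$${\rm E}[R\mid Z]=1,\qquad{\rm E}[R^2\mid Z]\le C(1+D^2),\qquad\Pr\{R>0\}\le Ch.$$
*Screening uses at most $2h^{-2}$ inner-level observations, and at most $C/h$ in expectation.*

**Lemma 3.** *Let $|x_0|\le B+1$ and $\kappa>0$. Suppose that*
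$$u(x)\,{\rm sgn}(x-x_0)\ge\kappa\,\ell(x,x_0)\quad\text{for all }x.\tag{7}$$
*If $\hat u$ is a jointly measurable random function with ${\rm E}[\hat u(x)-u(x)]^2\le\epsilon^2$ for each $x$, then ${\rm E}\,\ell({\rm Root}(\hat u),x_0)\le C\epsilon$, where $C$ depends only on $B$ and $\kappa$.*

Put $\rho_0=1/(4B^2)$. By Assumption 2,
$$f(x)\ge\frac1{2B}\quad\text{and}\quad\partial_y\Psi(x,y)\ge\frac1{2B}\qquad\text{when }|x-q|,|y-\theta|\le\rho_0.\tag{8}$$
The functions $F-\alpha$ and $\Psi(q,\cdot)$ are nondecreasing. They therefore satisfy (7) at $q$ and $\theta$, respectively, with $\kappa=\rho_0/(2B)$.

#### 3.2.2. Convergence Rate of the Corrected Estimator

We first control the cost and then the error.

**Proposition 2.** *Under Assumptions 1 and 2, there is $c_0\in(0,1]$, depending only on upper bounds for $f$ and the inner-level variance, such that the cap is invoked with probability at most $C/(h\sqrt\Gamma)$.*

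*Proof.* We may assume $c_0\Gamma h^2\ge1$, since otherwise the bound is trivial. Then $N_1\le2c_0\Gamma h^2$ and $N_2\le2c_0\Gamma h$. Consider the algorithm without the cap.

In Step 1, a scenario costs $Q\le20\cdot2^Gh^{-2}$, so $\Pr\{Q>v\}\le C(vh^2)^{-3/2}$ for $v>0$. Integrating this tail gives
$${\rm E}Q\le Ch^{-2},\qquad{\rm E}\min\{Q,\Gamma\}^2\le Ch^{-3}\Gamma^{1/2}.$$
In Step 2, condition on $\hat q$. By Lemma 2 and the independence of $G$, the cost $Q'$ of a scenario satisfies
$${\rm E}Q'\le Ch^{-1},\qquad{\rm E}\min\{Q',\Gamma\}^2\le Ch^{-3}+Ch^{-2}\Gamma^{1/2}\le Ch^{-2}\Gamma^{1/2}.$$

Choose $c_0$ so that each step has expected cost at most $\Gamma/4$. If the total cost exceeds $\Gamma$, then in one of the steps the scenario costs, each truncated at $\Gamma$, sum to more than $\Gamma/2$. That sum has mean at most $\Gamma/4$ and variance at most $C\Gamma^{3/2}/h$. Chebyshev's inequality gives the claim. $\square$

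**Proposition 3.** *Let $\varepsilon=(h\sqrt\Gamma)^{-1}+b^s+(nb)^{-1/2}$. Under Assumptions 1–3, Algorithm 1 satisfies*
$${\rm E}\,\ell(\hat\theta,\theta)\le C(\varepsilon+ah^{t-1}).$$
*For the fit-free version the bound is $C\varepsilon$, and Assumption 3 is not needed. For the uncorrected version the bound is $C(a+b^s+(nb)^{-1/2})$.*

*Proof.* Since $\ell\le1$, Proposition 2 allows us to ignore the cap. Define
$$F_h=F+(S_h-S_b)(F-\tilde F),\qquad\Psi_h=\Psi+(S_h-S_b)(\Psi-\tilde\Psi).$$
By (3), (4) and $b\le h$,
$$\|F_h-F\|_\infty+\|\Psi_h-\Psi\|_\infty\le Cah^{t-1}.\tag{9}$$

By Lemma 1 and (5),
$${\rm E}\hat F=S_hF+(S_b-S_h)\tilde F=F_h+(S_bF-F).$$
The last term is $O(b^s)$, and the variance of $\hat F(x)$ is at most $C/N_1+C/n_0$.

For Step 2, condition on $\hat q$ and regard $U_k'$ as defined for discarded scenarios too. Given its scenario, $R_k$ is independent of $U_k'$. Lemmas 1 and 2 and (5) then show that the mean of $\hat\Psi(y)$ is $\Psi_h+(S_b\Psi-\Psi)$ evaluated at $(\hat q,y)$. They also give
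$${\rm E}\big[R_kU_k'(\psi_{h,\hat q,y})\big]^2\le C\,{\rm E}(1+D)^{-2}\le Ch,$$
because $f\le B$. Since $\tilde f\le2B$, each summand containing $\tilde L$ has second moment at most $C/b$. The variance of $\hat\Psi(y)$ is thus at most $C/(N_2h)+C/(n_0b)$. We have shown that, for all $x$ and $y$,
$${\rm E}[\hat F(x)-F_h(x)]^2\le C\varepsilon^2,\qquad{\rm E}\big[(\hat\Psi(y)-\Psi_h(\hat q,y))^2\mid\hat q\big]\le C\varepsilon^2.\tag{10}$$

Lemma 3, (9) and (10) give ${\rm E}\,\ell(\hat q,q)\le C(\varepsilon+ah^{t-1})$. Since $\Psi$ is bounded and Lipschitz, $|\Psi(\hat q,y)-\Psi(q,y)|\le C\ell(\hat q,q)$. Apply Lemma 3 conditionally on $\hat q$, with $u=\Psi(q,\cdot)$, to get
$${\rm E}[\ell(\hat\theta,\theta)\mid\hat q]\le C\big(\varepsilon+ah^{t-1}+\ell(\hat q,q)\big).$$
Taking expectations proves the first claim.

When $b=h$, the fit is absent and the argument applies with $F_h=F$ and $\Psi_h=\Psi$. In the uncorrected version, the means are $S_b\tilde F$ and $S_b\tilde\Psi$, which are within $C(a+b^s)$ of $F$ and $\Psi$. The variances are at most $C/(nb)$, and the same two applications of Lemma 3 finish the proof. $\square$

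It remains to choose the bandwidths. Define
$$r(a,\delta)=\min\big\{a,\ \ a^{1/t}\delta^{1-1/t},\ \ \delta^{s/(s+1)}\big\}.$$
Put $\delta=\Gamma^{-1/2}$ and
$$b_0=n^{-1/(2s+1)},\qquad h_1=(\delta/a)^{1/t},\qquad h_2=\max\{b_0,\delta^{1/(s+1)}\}.$$
If $a\le\delta$, use the uncorrected version with $b=b_0$. Otherwise let $h$ be the smallest number $2^{-J}$ that is at least $\max\{h_1,h_2\}$. Take $b=b_0$ if $h_1>h_2$, and $b=h$ if $h_1\le h_2$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with these bandwidths uses at most $\Gamma$ inner-level observations and $n$ outer-level scenarios, and*
$${\rm E}\,\ell(\hat\theta,\theta)\le C\big[r(a,\Gamma^{-1/2})+n^{-s/(2s+1)}\big].$$

*Proof.* Note that $b_0^s=(nb_0)^{-1/2}=n^{-s/(2s+1)}$, and write $r=r(a,\delta)$. If $a\le\delta$, then $r=a$ and Proposition 3 gives the result.

If $a>\delta$, then $r=\delta/\max\{h_1,\delta^{1/(s+1)}\}$, so $\delta/h\le r$. When $h_1>h_2$, the remaining term in Proposition 3 is $ah^{t-1}\le Cah_1^{t-1}=C\delta/h_1=Cr$. When $h_1\le h_2$, the remaining term is $h^s\le Ch_2^s$. In that case either $h_2=b_0$, or $h_2=\delta^{1/(s+1)}\ge h_1$ and $h_2^s=r$. $\square$

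**Corollary 1.** *Assume the hypotheses of Theorem 1 of Lin et al. (2024) and a bounded inner-level variance. Run their first stage, followed by Algorithm 1 with $s=t=2$ and $a=a_m$. The total number of inner-level observations is at most $2\Gamma$, and as $\Gamma,n\to\infty$,*
$$\hat\theta-\theta=O_{\rm P}\big(\min\{a_m,\ a_m^{1/2}\Gamma^{-1/4},\ \Gamma^{-1/3}\}+n^{-2/5}\big).$$

*Proof.* By Section 2.2, Theorem 1 applies conditionally on the first stage, with an almost surely finite $B$ that does not depend on $m$. The constant $c_0$ depends only on the true model. Restrict to an event $\{B\le B_0\}$ of probability close to one and apply Markov's inequality. $\square$

We make three comments on these results.

First, the gain applies to every smoothing technique. An accuracy $a_m=\Gamma^{-\gamma}$ with $\gamma<1/2$ yields the exponent $\max\{1/3,\ 1/4+\gamma/2\}$, so the gap to $1/2$ is at least halved. The table applies this to the accuracies reported by Lin et al. for $d$ risk factors and loss functions with $\nu$ derivatives. It ignores logarithms and takes $n$ large.

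| Smoothing technique | Exponent from (1) | Exponent from Corollary 1 |
|---|---|---|
| Kernel smoothing | $\frac2{4+d}$ | $\max\{\frac13,\ \frac14+\frac1{4+d}\}$ |
| Kernel ridge regression | $\frac12-\frac d{2\nu+d}$ | $\max\{\frac13,\ \frac12-\frac d{4\nu+2d}\}$ |
| Neural networks | $\frac{2\nu^2}{(2\nu+d)^2}$ | $\max\{\frac13,\ \frac14+\frac{\nu^2}{(2\nu+d)^2}\}$ |

Second, there are three regimes. For $s=t=2$, the fit alone suffices when $a\le\Gamma^{-1/2}$, and the fit-free version suffices when $a\ge\Gamma^{-1/6}$. Between these orders, the combination has a faster rate than either.

Third, the fit-free rate $\Gamma^{-s/(2s+2)}$ needs only Assumptions 1 and 2. It approaches $\Gamma^{-1/2}$ as the *distribution* of the two losses becomes smoother, whatever the number of risk factors.

## 4. Optimality and Unknown Accuracy

### 4.1. A Matching Lower Bound

An *instance* consists of the law of $Z$, the conditional laws of $W$, and the fit $\tilde L$. Let $\mathcal P(a)$ be the set of instances satisfying Assumptions 1–3. A *procedure* is given $\tilde L$ and may draw $n$ outer-level scenarios. It may also take $\Gamma$ inner-level observations at any points of the scenario space, chosen sequentially and with randomization.

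**Theorem 2.** *Let $B$ be sufficiently large, depending on $s,\alpha,\beta$.*

*(a) For all $a\in(0,1]$, $\Gamma\ge1$ and $n\ge4$, every procedure satisfies*
$$\sup_{\mathcal P(a)}{\rm E}\,\ell(\hat\theta,\theta)\ge c\big[r(a,\Gamma^{-1/2})+n^{-s/(2s+1)}\big].$$
*This remains true if the supremum is restricted to instances with four risk factors, infinitely differentiable loss functions, standard normal inner-level noise, $\|\tilde L-L\|_\infty\le a$, and condition (2).*

*(b) If Assumption 3 is replaced by $\|\tilde L-L\|_\infty\le a$, where $a\ge\Gamma^{-1/2}$, then the best achievable worst-case error is of exact order $\Gamma^{-s/(2s+2)}+n^{-s/(2s+1)}$.*

The proof is in Appendix B. By part (a), Theorem 1 is sharp in all three parameters. In particular, for fixed $s,t$ and large $n$, the rate $\Gamma^{-1/2}$ is attainable over $\mathcal P(a)$ if and only if $a=O(\Gamma^{-1/2})$.

Part (b) shows which hypothesis makes a fit useful. A uniform error bound $a\ge\Gamma^{-1/2}$ alone gives no worst-case improvement over ignoring the fit. The improvement comes from the regularity expressed in Assumption 3.

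### 4.2. Unknown Accuracy

The bandwidths in Theorem 1 depend on $a$ and $t$, and Assumption 3 may be hard to check for a given fit. We now remove the need for this information, while still taking $s$ and $B$ as known. In this subsection outer-level scenarios are free, as in the cost accounting of Lin et al. We compare neighboring bandwidths, following Lepski (1990). Repetitions are allocated by a random walk, a device used in noisy search (Feige et al. 1994).

Put $T=\lceil32\log\Gamma\rceil$, $\Gamma'=\lfloor\Gamma/(3T+1)\rfloor$ and $\delta'=(\Gamma')^{-1/2}$. Let $\bar J$ be the largest integer with $2^{-\bar J}\ge(\delta')^{1/(s+1)}$. For $0\le j\le\bar J$, a *level-$j$ run* is a fresh run of Algorithm 1 with inner budget $\Gamma'$ and
$$h=2^{-j},\qquad b=(\delta')^{1/s},\qquad n=\lceil(\delta')^{-2-1/s}\rceil.$$
Set $\tau_j=C_12^j\delta'$, where $C_1$ is a sufficiently large constant.

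> **Algorithm 2. Corrected Estimation with Unknown Accuracy**
>
> **Step 1.** Start at $j=\bar J$. A trial at level $j$ makes one level-$j$ run and one level-$(j-1)$ run. It succeeds if their outputs differ by at most $\tau_j$. Move to level $j-1$ as soon as the successes at level $j$ outnumber the failures there. Stop on reaching level $0$ or after $T$ trials in total.
>
> **Step 2.** Make one more run at the final level $\hat\jmath$, and call its output $\theta'$.
>
> **Step 3.** Let $\theta''$ be the median of $T$ fit-free runs with $b=h=2^{-\bar J}$ and the same budgets. Return the point $\check\theta$ of $[\theta''-\tau_{\bar J},\theta''+\tau_{\bar J}]$ nearest to $\theta'$.

There are at most $3T+1$ runs, so at most $\Gamma$ inner-level observations are used.

**Theorem 3.** *Let $\delta_*=(\log\Gamma/\Gamma)^{1/2}$.*

*(a) Let $\Gamma$ exceed a sufficiently large constant. Under Assumptions 1 and 2, ${\rm E}\,\ell(\check\theta,\theta)\le C\delta_*^{s/(s+1)}$ for every fit. For every pair $(a,t)$ for which Assumption 3 also holds,*
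$${\rm E}\,\ell(\check\theta,\theta)\le C\,r(\max\{a,\delta_*\},\delta_*).$$

*(b) Let $B$ be sufficiently large and fix $\gamma\in(0,1/2)$. Suppose that a procedure has expected error at most $\Gamma^{-1/2+o(1)}$ at each fixed instance that satisfies Assumptions 1 and 2 and has $\tilde L=L$. Then there is $c_\gamma>0$ such that, for all large $\Gamma$,*
$$\sup_{\mathcal P(\Gamma^{-\gamma})}{\rm E}\,\ell(\hat\theta,\theta)\ge c_\gamma\,r(\Gamma^{-\gamma},\delta_*).$$

The proof is in Appendix B. Any procedure that takes nearly full advantage of a perfect fit must therefore lose a factor $\log\Gamma$ of its budget on less accurate fits. Algorithm 2 loses no more than this.

## 5. Conclusions

The accuracy of the fitted loss functions does not limit the accuracy of a CoVaR estimator. A correction that costs no more than the first stage improves the rate of the decoupled approach whenever the fit converges more slowly than $\Gamma^{-1/2}$. The resulting rate is optimal over the stated class, and we have identified the cost of not knowing the accuracy. These results concern rates: we have not optimized constants or run numerical experiments. The lower bounds are worst-case statements and leave room for faster methods when more is known about the portfolios.

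## Appendix A. Lemmas and Proofs

### A.1. Proof of Lemma 1

Write $L=L(z)$, and let $\|\cdot\|_p$ be the $L^p$ norm of a random variable. Regard $M_j$ and $\bar W_j$ as defined for all $j$, independently of $G$. Put $e_j=|M_j-L|/h$ and $\bar e_j=|\bar W_j-L|/h$.

If a coordinate of $M_j-L$ exceeds $v\,2^{-j/2}h$ in absolute value, the same holds for at least five of the nine averages. By Chebyshev's inequality, this has probability at most $\binom95(B/v^2)^5$. Together with Assumption 1, this gives
$$\|e_j\|_8\le C2^{-j/2},\qquad\|\bar e_j\|_2\le C2^{-j/2}.\tag{11}$$

Let $\rho=(1+D)^{-2}$ if $g$ vanishes outside the strip, and $\rho=1$ otherwise. If the segment from $L$ to $M_i$ meets the strip, then $D\le1+e_i$. Hence, in either case,
$$|g|+h|\nabla g|+h^2|\nabla^2g|\le C\rho(2+e_i)^2\quad\text{on this segment}.\tag{12}$$
In particular, $|\mathcal T_g(M_0,\bar W_0)|\le C\rho(2+e_0)^2(1+e_0+\bar e_0)$. This has $L^2$ norm at most $C\rho$, by (11) and independence.

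Next, define
$$A_{i,j}=\mathcal T_g(M_i,\bar W_j)-\mathcal T_g(L,\bar W_j)=[\mathcal T_g(M_i,L)-g(L)]+[\nabla g(M_i)-\nabla g(L)]^\top(\bar W_j-L).$$
By Taylor's theorem and (12), the two terms on the right are bounded by $C\rho(2+e_i)^2e_i^2$ and $C\rho(2+e_i)^2e_i\bar e_j$. Since $M_i$ and $\bar W_j$ are independent, (11) yields
$$\|A_{i,j}\|_2\le C\rho\,(2^{-i}+2^{-(i+j)/2}).$$
The $j$th bracket in (6) equals $A_{j,j}-A_{j-1,j}$, so it has $L^2$ norm at most $C\rho2^{-j}$. After multiplication by $2^{3j/2}\mathbf 1\{G\ge j\}$, its norm is at most $C\rho2^{-j/4}$. The series therefore converges in $L^2$, and $\|U(g)\|_2\le C\rho$.

Finally, ${\rm E}\,\mathcal T_g(M_i,\bar W_j)={\rm E}\,\mathcal T_g(M_i,L)$ by independence. The expectations in (6) telescope to $\lim_j{\rm E}\,\mathcal T_g(M_j,L)=g(L)$. $\square$

### A.2. Proof of Lemma 2

Regard all of $\bar X_0,\dots,\bar X_J$ as defined, and let $p_*=\min_ip_i>0$. Then $R=\mathbf 1\{V\le p_*\}/p_*$, so ${\rm E}[R\mid Z]=1$. Also,
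$${\rm E}[R^2\mid Z]={\rm E}[1/p_*\mid Z]\le1+\sum_{i=0}^J\frac{h^2D^2+B4^{-i}}{\lambda_i^2}\le1+2D^2+2B,$$
because $h^2/\lambda_i^2=8^{-(J-i)}$ and $4^{-i}/\lambda_i^2=2^{-(J-i)}$.

Let $v=|\mu(Z)-x|$. Then $p_i\le4\lambda_i^2/v^2+\mathbf 1\{|\bar X_i-\mu(Z)|>v/2\}$. Chebyshev's inequality and $4^{-i}\le\lambda_i^2$ give
$${\rm E}[p_i\mid Z]\le\min\{1,\ 4(1+B)\lambda_i^2/v^2\}.$$
Integrating against $f\le B$ shows that round $i$ is passed with probability at most $C\lambda_i$. Since $\lambda_J=h$, we get $\Pr\{R>0\}\le Ch$.

The cost is at most $\sum_{i\le J}4^i\le2h^{-2}$. Its mean is at most
$$1+C\sum_{i=1}^J4^i\lambda_{i-1}\le C\sum_{i=0}^J2^{(J+i)/2}\le C/h.\qquad\square$$

### A.3. Proof of Lemma 3

We may assume $\epsilon\le1$. Let $I=\int\mathbf 1\{\hat u<0\}\,d\Lambda$. For $x\ne x_0$, condition (7) shows that $\mathbf 1\{\hat u(x)<0\}$ and $\mathbf 1\{x<x_0\}$ can differ only if $|\hat u(x)-u(x)|\ge\kappa\ell(x,x_0)$. By Markov's inequality and $\Lambda'\le1$,
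$${\rm E}|I-\Lambda(x_0)|\le\int\min\Big\{1,\frac{\epsilon^2}{\kappa^2\ell(x,x_0)^2}\Big\}d\Lambda(x)\le\frac{4\epsilon}\kappa+\frac{\epsilon^2}{\kappa^2}.$$
Since $\Lambda'$ is bounded below on $[-B-2,B+2]$, we have $\ell({\rm Root}(\hat u),x_0)\le C|I-\Lambda(x_0)|$. This also holds when $I\in\{0,1\}$. $\square$

### A.4. Lemma 4 and Its Proof

For Theorem 3 we need each run to concentrate around a deterministic value, even when that value is biased.

**Lemma 4.** *There is a constant $a_0>0$ with the following property. Under Assumptions 1–3 with $a\le a_0$, there is for each $b\le h$ a deterministic number $\vartheta$ such that Algorithm 1 satisfies*
$$|\vartheta-\theta|\le Cah^{t-1},\qquad{\rm E}\,\ell(\hat\theta,\vartheta)\le C\varepsilon.$$

*Proof.* We begin with an elementary fact. Let $u$ be nondecreasing, with $u(x_0)=0$ and $u'\ge1/(2B)$ on $I=[x_0-\rho_0,x_0+\rho_0]$. Let $v$ be Lipschitz, with $v'\ge1/(4B)$ almost everywhere on $I$ and $\|v-u\|_\infty\le\rho_0/(4B)$. Outside the interior of $I$, we have $v(x)\,{\rm sgn}(x-x_0)\ge\rho_0/(4B)$. So $v$ has a zero $x_1\in I$ and satisfies (7) at $x_1$ with $\kappa=\rho_0/(4B)$. Moreover, $|x_1-x_0|\le2B|u(x_1)|\le2B\|v-u\|_\infty$.

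Since $t\ge2$, (3) gives $\|F_h-F\|_{(1)}+\|\Psi_h-\Psi\|_{(1)}\le Ca$. For small $a_0$, (8) and (9) let us apply the fact to $u=F-\alpha$ and $v=F_h-\alpha$. This gives a zero $q_h$ with $|q_h-q|\le\min\{\rho_0,Cah^{t-1}\}$. Hence $\|\Psi_h(q_h,\cdot)-\Psi(q,\cdot)\|_\infty\le Cah^{t-1}$. Applying the fact to $u=\Psi(q,\cdot)$ and $v=\Psi_h(q_h,\cdot)$ gives a zero $\vartheta$ with $|\vartheta-\theta|\le Cah^{t-1}$.

Without the cap, (10) and Lemma 3 give ${\rm E}\,\ell(\hat q,q_h)\le C\varepsilon$. Since $\|\Psi_h\|_{(1)}\le C$, they also give ${\rm E}[\ell(\hat\theta,\vartheta)\mid\hat q]\le C(\varepsilon+\ell(\hat q,q_h))$. The cap adds at most $C\varepsilon$ by Proposition 2. $\square$

## Appendix B. Other Proofs

### B.1. Proof of Theorem 2

**Construction.** Fix smooth, compactly supported densities $f_1,f_2$ that are constant and positive on $[-1,1]$, with $\int_{-\infty}^0f_1=\alpha$ and $\int_{-\infty}^0f_2=\beta$. Fix a smooth density $f_3$ supported in $[-1/4,1/4]$. Fix an odd $\omega\in C_c^\infty(-1,1)$ with $\omega\ge0$ on $[0,1]$, $\omega'(0)>0$ and $|\omega|,|\omega'|\le1$. For any $h\in(0,1]$ and $0<\xi\le h^{s+1}/4$, put
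$$\Delta(x,y)=\xi\,\omega(x/h)\,\omega(y).$$
Then $|\partial_x\Delta|\le1/4$. So $x\mapsto x+\Delta(x,y)$ is an increasing diffeomorphism of $\mathbb R$ that equals the identity outside $[-h,h]$.

We use three instances on $\mathbb R^2\times[-1/4,1/4]^2$. All have the fit $\tilde L(z)=(z_1+az_3,\ z_2+az_4)$ and inner-level observations with law $N(L(z),I_2)$.

- *Instance 0:* $Z$ has density $f_1(z_1)f_2(z_2)f_3(z_3)f_3(z_4)$, and $L(z)=(z_1,z_2)$.
- *Instance 1:* $Z$ has the same law, $\pi(z)=z_2$, and $\mu(z)$ is the solution $x$ of $x+\Delta(x,z_2)=z_1$.
- *Instance 2:* $L(z)=(z_1,z_2)$, and the density of $Z$ is multiplied by $1+\partial_x\Delta(z_1,z_2)$.

**Separation.** Instance 0 has $q=\theta=0$. Since $f_1(x+\Delta)=f_1(x)$, a change of variables shows that in both other instances $L(Z)$ has density
$$f_1(x)f_2(y)\,[1+\partial_x\Delta(x,y)].\tag{13}$$
Because $\omega$ is odd, its first marginal is $f_1$, so again $q=0$. With $k_0=f_1(0)f_2(0)$,
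$$\Psi(0,0)=-k_0\,\omega'(0)\,\frac\xi h\int_0^1\omega,\qquad\Psi(0,1)=k_0,$$
and $\partial_y\Psi(0,y)\in[3k_0/4,5k_0/4]$ for $|y|\le1$. The common CoVaR $\theta_1$ of Instances 1 and 2 therefore satisfies
$$c\,\xi/h\le\theta_1<1.\tag{14}$$

**Verification of the assumptions.** Since $\xi\le h^{s+1}$, the derivatives of (13) up to order $s$ are bounded by a constant. Its support lies in a fixed compact set. So all three instances satisfy Assumptions 1 and 2 for large $B$. If $\xi\le a/4$, they also satisfy $\|\tilde L-L\|_\infty\le a$.

In Instances 0 and 2, $\eta(Z)=(Z_3,Z_4)$ is independent of $L(Z)$, so (2) holds. In Instance 1, the density of $(L(Z),\eta(Z))$ is (13) multiplied by
$$f_3\big(u-\Delta(x,y)/a\big)\,f_3(v).$$
Suppose that
$$\xi\le ah^t/4.\tag{15}$$
Then $\|\Delta/a\|_{(t)}\le C$. The joint density is supported in a fixed compact set and has bounded $(x,y)$-derivatives up to order $t$. Thus (2) holds, and so does Assumption 3 by Proposition 1.

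**Testing.** Let $P_i$ be the law of everything the procedure observes in Instance $i$. If ${\rm KL}(P_i\|P_0)\le1/8$, then the triangle inequality and Pinsker's inequality give
$${\rm E}_0\ell(\hat\theta,0)+{\rm E}_i\ell(\hat\theta,\theta_1)\ge\theta_1\,[1-{\rm TV}(P_i,P_0)]\ge3\theta_1/4.\tag{16}$$

Instances 0 and 1 have the same law of $Z$, and their inner-level means differ by at most $\xi$ at every point. By the chain rule for relative entropy, every sequential procedure has
$${\rm KL}(P_1\|P_0)\le\Gamma\xi^2/2.\tag{17}$$
Put $\delta_0=\min\{a,\Gamma^{-1/2}\}$, and take $\xi=\delta_0/4$ and $h=\max\{(\delta_0/a)^{1/t},\delta_0^{1/(s+1)}\}$. Then $\xi\le h^{s+1}/4$ and (15) hold, and $\xi/h=r(a,\Gamma^{-1/2})/4$. So (14), (16) and (17) give the lower bound $c\,r(a,\Gamma^{-1/2})$.

Instances 0 and 2 have the same inner-level laws. Take $h=n^{-1/(2s+1)}$ and $\xi=h^{s+1}/4$. Bounding relative entropy by the $\chi^2$ divergence and using $f_1(0)\le1/2$, we get
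$${\rm KL}(P_2\|P_0)\le n\iint f_1f_2\,(\partial_x\Delta)^2\le nh(\xi/h)^2=1/16.$$
This gives the lower bound $c\,n^{-s/(2s+1)}$. The larger of the two bounds is at least their average, which proves (a).

For (b), condition (15) is not needed. Compare Instances 0 and 1 with $\xi=\Gamma^{-1/2}/4\le a/4$ and $h=\Gamma^{-1/(2s+2)}$. This gives the lower bound $c\,\Gamma^{-s/(2s+2)}$, and the comparison with Instance 2 is unchanged. The matching upper bound is the fit-free case of Proposition 3 with $h\asymp h_2$. $\square$

### B.2. Proof of Theorem 3

**Part (a).** We have $\delta'\asymp\delta_*$. For large $\Gamma$, also $\tau_{\bar J}<1$ and $\bar J\le T/4$.

By Proposition 3, each fit-free run has expected error at most $C2^{\bar J}\delta'$. For large $C_1$, it lies within $\tau_{\bar J}$ of $\theta$ with probability at least $3/4$. By Hoeffding's inequality, $|\theta''-\theta|\le\tau_{\bar J}$ except with probability $e^{-T/8}\le1/\Gamma$. On that event,
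$$|\check\theta-\theta|\le\min\{2\tau_{\bar J},\ |\theta'-\theta|\}.\tag{18}$$
Since $\tau_{\bar J}\le C(\delta')^{s/(s+1)}$, the first claim follows.

Now let Assumption 3 hold. Increasing $a$ if necessary, assume $a\ge\delta'$, and put $h_*=(\delta'/a)^{1/t}\le1$. If $h_*\le(\delta')^{1/(s+1)}$, the first claim already gives the result. Otherwise $a\le(\delta')^{1/(s+1)}\le a_0$ for large $\Gamma$, and $r(a,\delta')=\delta'/h_*$. By (18), it suffices to show ${\rm E}\,\ell(\theta',\theta)\le C\delta'/h_*$.

Let $j_*\in\{0,\dots,\bar J\}$ be the largest integer with $2^{-j_*}\ge h_*$. For $j\ge j_*$ we have $a2^{-jt}\le2^t\delta'$. By Lemma 4, there are numbers $\vartheta_j$ and a constant $C_2$, not depending on $C_1$, such that a level-$j$ output $\hat\theta_j$ satisfies
$${\rm E}\,\ell(\hat\theta_j,\vartheta_j)\le C_22^j\delta'\ \ \text{for all }j,\qquad|\vartheta_j-\theta|\le C_22^j\delta'\ \ \text{for }j\ge j_*.\tag{19}$$
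Take $C_1\ge16C_2$.

*The algorithm reaches level $j_*$ with high probability.* By (19) and Markov's inequality, a trial at a level $j>j_*$ succeeds with probability at least $3/4$. For $k\le T$, let $\zeta_k=-1$ if the $k$th trial takes place at such a level and fails. Let $\zeta_k=1$ otherwise. Each $\zeta_k$ has conditional mean at least $1/2$ given the past.

If $\hat\jmath>j_*$, then all $T$ trials took place at levels above $j_*$. Each completed level contributed exactly $1$ to $\sum_k\zeta_k$, and the final level contributed at most $0$. Hence $\sum_k\zeta_k\le\bar J\le T/4$. The Azuma–Hoeffding inequality gives
$$\Pr\{\hat\jmath>j_*\}\le e^{-T/32}\le1/\Gamma.$$

*Moving below level $j_*$ adds little error.* For $1\le j\le j_*$, let $g_j=\ell(\vartheta_j,\vartheta_{j-1})$. We claim that
$$g_j\Pr\{\hat\jmath<j\}\le2\tau_j.\tag{20}$$
This is clear if $g_j\le2\tau_j$. Otherwise, a success at level $j$ requires
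$$\ell(\hat\theta_j,\vartheta_j)+\ell(\hat\theta_{j-1},\vartheta_{j-1})\ge g_j/2.$$
The left side has mean at most $\tau_j/8$ by (19). So the success probability $p$ is at most $\tau_j/(4g_j)\le1/8$. A simple random walk with upward probability $p<1/2$ ever reaches $+1$ with probability $p/(1-p)$. Level $j$ is therefore completed with probability at most $2p$, which proves (20).

Combining these bounds by the triangle inequality,
$${\rm E}\,\ell(\theta',\theta)\le\Pr\{\hat\jmath>j_*\}+C_22^{j_*}\delta'+\sum_{j=1}^{j_*}g_j\Pr\{\hat\jmath<j\}+|\vartheta_{j_*}-\theta|\le C2^{j_*}\delta'\le C\delta'/h_*.$$

**Part (b).** Use Instances 0 and 1 of Appendix B.1, but with the fit $\tilde L(z)=(z_1,z_2)$. Instance 0 is then a fixed instance with $\tilde L=L$. Put
$$a=\Gamma^{-\gamma},\qquad h=\max\{(\delta_*/a)^{1/t},\ \delta_*^{1/(s+1)}\},\qquad\xi=c_1\delta_*,$$
where $c_1\in(0,1/4]$ is chosen below. There is $\sigma>0$, depending on $\gamma$ and $s$, such that $h\le\Gamma^{-2\sigma}$ for large $\Gamma$. Both $\xi\le h^{s+1}/4$ and (15) hold.

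In Instance 1, (13) gives $F=\tilde F$ and $\|H-\tilde H\|_{(t-1)}\le C\xi h^{-t}\le Ca$. So this instance belongs to $\mathcal P(a)$. By (14),
$$\theta_1\ge cc_1\delta_*/h=cc_1\,r(a,\delta_*)\ge cc_1\Gamma^{-1/2+2\sigma}.$$

Let $A=\{\hat\theta\ge\theta_1/2\}$. The hypothesis on the procedure and Markov's inequality give $P_0(A)\le\Gamma^{-\sigma}$ for large $\Gamma$. By the data-processing inequality and (17),
$$P_1(A)\,\sigma\log\Gamma\le{\rm KL}(P_1\|P_0)+\log2\le\tfrac12c_1^2\log\Gamma+\log2.$$
Choose $c_1^2\le\sigma/2$. Then $P_1(A)\le1/2$ for large $\Gamma$, and so ${\rm E}_1\ell(\hat\theta,\theta_1)\ge\theta_1/4\ge c_\gamma\,r(a,\delta_*)$. $\square$
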